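# How Many Years of Weather Are Needed? Minimax Rates for Partially Linear Functional Additive Models with Clustered Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the partially linear functional additive model (PLFAM) of Wong, Li and Zhu when the $n$ predictor curves come from $T$ independent years and are arbitrarily dependent within a year. The curves are fully observed and have a common law, with bounded kurtosis and eigenvalues of order $k^{-\alpha}$. The errors are independent and Gaussian, and the component functions lie in a second order Sobolev ball. For fixed numbers of components and covariates, the minimax mean squared error of the $n$ fitted values is of order
$$n^{-4/5}+n^{-1}(n/T)^{1/(2\alpha)}+(nT)^{-\alpha/(\alpha+1)}.$$
Thus $n^{1/5}$ years are necessary and sufficient for the rate $n^{-4/5}$ when $\alpha=2$, and one year suffices exactly when $\alpha\ge4$. Fits of bounded Sobolev norm on the sample principal component scores can need $n^{4/5}$ years. When the number $s$ of components diverges, we determine the minimax rate up to an additive term $s^2\log n/n$. For the component functions and the linear coefficients, no estimator has worst-case squared error of smaller order than $1/T$.

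**Key Words:** Additive model; Clustered data; Functional data; Minimax lower bound; Principal component analysis.

**Short title:** Functional Additive Models with Clustered Curves.

## 1 Introduction

Functional predictors often arrive in a few large batches. Temperature curves, for example, are recorded at many sites, but all sites share the weather of the year. The sample size is then much larger than the number of independent replications. This matters for functional additive models (Müller and Yao, 2008; Zhu et al., 2014), whose predictors are principal component scores that must be estimated from the same curves.

Our starting point is the PLFAM of Wong, Li and Zhu (2019), hereafter WLZ. It combines linear effects of scalar covariates with additive effects of $s$ scores from multivariate functional principal component analysis (mFPCA). For independent curves, WLZ obtain the squared error rate $s^{12/5}n^{-4/5}$ and, for fixed $s$, root-$n$ inference on the linear coefficients. Their application is to crop yields in 105 Kansas counties over 13 years. In their Section 6 they suggest that the theory carries over whenever the yields are conditionally independent given the weather. We ask how much of the independence among the curves can really be given up.

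It is known that sample principal components can converge slowly, or be inconsistent, under spatial dependence (Hörmann and Kokoszka, 2013). Positive results for regression on spatial curves, such as those of Chatla and Liu (2024), use mixing conditions. Minimax theory for additive models (Raskutti et al., 2012; Yuan and Zhou, 2016) treats observed predictors. The lower bounds of Wahl (2022) for eigenspaces, and the bounds of Hucker and Wahl (2023) for principal component regression, concern independent curves. We know of no earlier minimax rate for regression on unknown scores under unrestricted dependence within clusters.

The answer depends on the target. The component functions and linear coefficients are limited by the number of years. The fitted values are far less so, because the responses can correct the estimated directions. We prove a lower bound on the cost of this correction and construct an estimator that attains it, up to the term $s^2\log n/n$. The estimator does not use $T$, $\alpha$, $s$ or the year labels.

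Section 2 gives the model and Section 3 the estimator. The results are stated in Section 4 and discussed in Section 5. All proofs are in the supplementary material that follows the references.

## 2 Model and Assumptions

### 2.1 Curves observed by year

There are $T$ years and $N$ counties, and $n=TN\ge2$. Observation $i$ belongs to year $t(i)$ and has a curve $x_i$ in $\mathbb X=\bigoplus_{j=1}^dL^2[0,1]$. The years are independent. Nothing is assumed about the dependence within a year.

Each $x_i$ has the law of a process $X$ with mean $\mu$ and covariance operator $\mathcal C=\sum_k\lambda_k\psi_k\otimes\psi_k$. Put
$$\eta_{ik}=\lambda_k^{-1/2}\langle x_i-\mu,\psi_k\rangle,\qquad \zeta_{ik}=\Phi(\eta_{ik}),$$
where $\Phi$ is the standard normal distribution function. We write $\eta_k,\zeta_k$ for the corresponding vectors in $\mathbb R^n$. Fix $\alpha>1$, $C_\lambda\ge1$ and $C_\xi\ge3$.

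**Assumption 1.** $C_\lambda^{-1}k^{-\alpha}\le\lambda_k\le C_\lambda k^{-\alpha}$ for all $k$.

**Assumption 2.** $\mathbb E\langle X-\mu,v\rangle^4\le C_\xi\langle\mathcal Cv,v\rangle^2$ for all $v\in\mathbb X$.

Assumption 1 omits the eigenvalue spacing condition of WLZ. Assumption 2 is stronger than their moment condition, which involves only the principal directions. It holds for Gaussian processes.

### 2.2 Regression model and risk

Let $\bar{\mathbb F}$ be the second order Sobolev space of functions on $[0,1]$ with integral zero, normed by $\|f\|^2=(\int f')^2+\int(f'')^2$. On its unit ball, $|f|\le1$ and $|f'|\le2$. The model is
$$y_i=m_{0i}+\varepsilon_i,\qquad m_{0i}=u_i^\top\theta_0+\sum_{k=1}^sf_{0k}(\zeta_{ik}),\qquad J(m_0):=\sum_{k=1}^s\|f_{0k}\|\le1. \tag{1}$$
Here $s\le n$, $f_{0k}\in\bar{\mathbb F}$ and $u_i=(1,z_i^\top)^\top$. The covariates $z_i\in\mathbb R^p$ may depend on each other and on the curves in any way. Their coefficient is denoted by $\gamma_0$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ known, and are independent of all curves and covariates.

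Let $\mathcal P$ be the class of all such models. With $\|v\|_n^2=n^{-1}\sum_iv_i^2$, the minimax risk for the fitted values is
$$\mathcal R=\inf_{\widehat m}\sup_{\mathcal P}\mathbb E\|\widehat m-m_0\|_n^2 .$$
The constant $c>0$ and the constants in $\lesssim$ and $\asymp$ depend only on $(\alpha,C_\lambda,C_\xi,\sigma)$, and on $s$ or $p$ where these are declared fixed.

## 3 Estimation

### 3.1 Sample scores

Let $\widehat{\mathcal C}=n^{-1}\sum_i(x_i-\bar x)\otimes(x_i-\bar x)$ have eigenpairs $(\widehat\lambda_j,\widehat\psi_j)$. When $\widehat\lambda_j>0$, let $\widehat\eta_j\in\mathbb R^n$ have entries $\widehat\lambda_j^{-1/2}\langle x_i-\bar x,\widehat\psi_j\rangle$. Together with $\widehat\eta_0=(1,\dots,1)^\top$, these vectors are orthonormal for $\|\cdot\|_n$. Set $\widehat\eta_j=0$ beyond the rank of $\widehat{\mathcal C}$.

### 3.2 Penalized estimation with corrected directions

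We let the responses choose combinations of the sample scores, as in functional multiple index regression (Chen et al., 2011). We penalize by description length, following Barron and Cover (1991).

The unit ball of $\bar{\mathbb F}$ has supremum norm entropy $\lesssim\delta^{-1/2}$ (Birman and Solomjak, 1967). Listing its $2^{-j}$-nets in turn gives a sequence $h_1,h_2,\dots$ in the ball with the following property. For $0<\delta\le1$, each $f$ in the ball is uniformly within $\delta$ of some $h_\iota$ with $\log\iota\lesssim\delta^{-1/2}$.

An *atom* is specified by integers $(\iota,q,j_0,a_0,\dots,a_{j_0})$, with $\iota,q\ge1$ and $j_0\ge0$. It is the vector
$$h_\iota\Big\{\Phi\Big(q^{-1}\sum_{j=0}^{j_0}a_j\widehat\eta_j\Big)\Big\},$$
where the functions act entrywise. A *candidate* is a finite sum $g=n^{-1}\sum_lv_lg_l$ of atoms with integer weights $v_l$. It is specified by listing each weight followed by the integers of its atom.

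The length $L$ of a list is the sum of $2+2\log(1+|a|)$ over its entries $a$. Since $\sum_{a\in\mathbb Z}e^{-2}(1+|a|)^{-2}<1/2$, the sum of $e^{-L}$ over all nonempty lists is at most one.

Let $\mathbf U$ have rows $u_i^\top$. Our estimator is $\widehat m=\mathbf U\widehat\theta+\widehat g$, where $(\widehat\theta,\widehat g)$ minimizes
$$\|y-\mathbf U\theta-g\|_n^2+4\sigma^2L(g)/n. \tag{2}$$
The minimum exists because only finitely many lists have length below a given bound.

## 4 Theoretical Results

### 4.1 Basic results for mFPCA

With few years, $\widehat\psi_k$ need not be close to $\psi_k$. We control instead the part of $\psi_k$ that lies outside the leading sample eigenspace. Write
$$S=\max(T,s),\qquad K_1=(2C_\lambda)^{1/\alpha}.$$
Let $\widehat d(D)$ be the number of sample eigenvalues above $D^{-\alpha}$. Let $\widehat P_D$ be the spectral projection of $\widehat{\mathcal C}$ for the interval $[0,D^{-\alpha}]$.

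**Proposition 1.** *Under Assumptions 1 and 2, for $k\le s$ and real $D\ge K_1s$,*
$$\mathbb E\,\widehat d(D)\lesssim D,\qquad \mathbb E\|\widehat P_D\psi_k\|^2\lesssim s^\alpha\big(D^{1-\alpha}S^{-1}+S^{-\alpha}\big).$$

### 4.2 Minimax theory for PLFAM

Define
$$D_0=\Big(\frac n{s^2}\Big)^{1/5},\qquad D_1=\Big(\frac{ns^{2\alpha-2}}S\Big)^{1/(2\alpha)},\qquad D_2=\Big(\frac{ns^{2\alpha-2}}{S^\alpha}\Big)^{1/(\alpha+1)},$$
and let $r_n=(s/n)\max(D_0,D_1,D_2)$.

**Theorem 1.** *The estimator (2) satisfies*
$$\sup_{\mathcal P}\mathbb E\|\widehat m-m_0\|_n^2\lesssim r_n+(s^2\log n+p)/n.$$

**Theorem 2.** *We have $\mathcal R+s^2/n\gtrsim r_n$. This remains true if $\theta_0=0$, $\mu=0$, $\lambda_k=k^{-\alpha}$ and the curves are jointly Gaussian.*

The curves in Theorem 2 also satisfy the spacing condition of WLZ. Comparing the two bounds gives the following.

**Corollary 1.** *Let $p$ be fixed and $n$ large. If $n\ge s^7(\log n)^5$ or $n\ge s^2S(\log n)^{2\alpha}$, then $\mathcal R\asymp r_n$. In particular, for fixed $s$,*
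$$\mathcal R\asymp n^{-4/5}+n^{-1}(n/T)^{1/(2\alpha)}+(nT)^{-\alpha/(\alpha+1)},$$
*and $\mathcal R\asymp n^{-4/5}$ if and only if*
$$T\gtrsim\begin{cases}n^{1-2\alpha/5},&1<\alpha\le2,\\ n^{(4-\alpha)/(5\alpha)},&2\le\alpha\le4,\\ 1,&\alpha\ge4.\end{cases}$$

Indeed, the two conditions on $n$ say that $D_0\ge s\log n$ and $D_1\ge s\log n$, respectively.

**Remarks:**

1. The term $sD_0/n=s^{3/5}n^{-4/5}$ is present even when the scores are known. The other two terms are due to the unknown eigenfunctions. Their lower bounds hold with known, linear $f_{0k}$.

2. The term $D_1$ comes from small rotations of the eigenfunctions that $T$ years cannot detect. The term $D_2$ takes over when $ns^{2\alpha-2}>S^{2\alpha+1}$ and has a different origin. A part of $\psi_s$, of squared length of order $(s/S)^\alpha$, can lie outside the span of the $T$ yearly weather effects. The curves may then say nothing about its direction within a large subspace.

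3. If $\alpha\ge4$ and $p$ is fixed, the bound in Theorem 1 is $\lesssim s^2n^{-4/5}$ for every $T\ge1$. The fitted values then attain the rate of WLZ without any independence among the curves.

The next result shows what conditional independence of the responses does not preserve.

**Theorem 3.** *Let $s=1$. Consider the members of $\mathcal P$ in which $X$ is Gaussian, $\lambda_k=k^{-\alpha}$, and all counties in a year have the same curve. The following hold for every $N$.*

*(a) For $p=0$ there are two members such that any estimator satisfies $\int_0^1(\widehat f_1-f_{01})^2\ge c/T$ with probability at least $c$ under one of them.*

*(b) For $p=1$ there are two members such that any estimator satisfies $(\widehat\gamma-\gamma_0)^2\ge c/T$ with probability at least $c$ under one of them. In both, $z$ is sub-Gaussian uniformly in $T$, $\mathbb E\operatorname{var}(z\mid\zeta_1)\ge c$, and $\mathbb E(z\mid\zeta_1)$ is a second order Sobolev function of $\zeta_1$.*

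*(c) Fix such a law of $X$, let $m_0=\zeta_1-1/2$, and let $T\to\infty$. If $\widehat h$ is any data-dependent function with Lipschitz constant $o_p(T^{1/2})$, then $T\|\widehat h\{\Phi(\widehat\eta_1)\}-m_0\|_n^2$ is bounded away from zero in probability.*

**Remark:** In (b), the variance condition says that the matrix $M$ in Theorem 2 of WLZ is nonsingular. Even so, uniform root-$n$ consistency fails when $N\to\infty$. Part (c) covers every fit on the first sample score with $J(\widehat m)=O_p(1)$. Such fits need $T\gtrsim n^{4/5}$ to reach the rate $n^{-4/5}$, whereas the exponents in Corollary 1 are all below $3/5$.

## 5 Concluding Remarks

Under our assumptions, conditional independence of the responses alone preserves the usual rate for fitted values with fixed $s$ exactly when $\alpha\ge4$. For rougher curves, Corollary 1 gives the number of independent years needed.

Our loss concerns the sampled county-years, and we make no claim about forecasts for a new year. Year indicators are allowed in Theorem 1 at a cost of $T/n$. The estimator (2) serves to identify the minimax rate, and we have no efficient algorithm for it. When $r_n$ is of smaller order than $s^2\log n/n$, our bounds do not determine the exact rate.

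# Supplementary Material

Section A proves Proposition 1, and Section B proves Theorems 1–3. We write $\preceq$ for the order on self-adjoint operators and $\|\cdot\|_F$ for the Frobenius norm.

## A Theory for mFPCA

**Proof of Proposition 1.** We work in the closed span of the $\psi_j$, which contains every $x_i-\mu$. Put $\rho=D^{-\alpha}$, so that $\rho\le\lambda_k/2$.

For $m=\lceil D\rceil$, the variational principle gives $\sum_{j>m}\widehat\lambda_j\le\sum_{j>m}\langle\widehat{\mathcal C}\psi_j,\psi_j\rangle$. The right side has mean at most $\sum_{j>m}\lambda_j\lesssim D^{1-\alpha}$. The first claim follows from $\widehat d(D)\le m+\rho^{-1}\sum_{j>m}\widehat\lambda_j$.

For the second claim, let $c_1$ be a small constant. If $T<K_1s/c_1$, the claim follows from $\|\widehat P_D\psi_k\|\le1$. Otherwise $S=T$. Since $\|\widehat P_D\psi_k\|$ is nonincreasing in $D$, it suffices to treat $D\le c_1T$. Assumption 1 gives
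$$\sum_j\frac{\lambda_j}{\lambda_j+\rho}\lesssim D. \tag{S.1}$$

*Step 1: a lower bound on $\widehat{\mathcal C}$.* We use the small-ball method (Koltchinskii and Mendelson, 2015) within each county. Pair the years, and let $\Delta_1,\dots,\Delta_{T'}$, $T'=\lfloor T/2\rfloor$, be the differences of the county's paired curves divided by $\sqrt2$. They are i.i.d. and centered, have covariance $\mathcal C$, and satisfy Assumption 2.

Let $\mathcal V=\{v:\langle\mathcal Cv,v\rangle=1,\ \rho\|v\|^2\le1\}$ and $\chi(u)=\min(|u|,1)$. By the Paley–Zygmund inequality, $\mathbb E\chi(\langle\Delta_1,v\rangle)\ge c_2>0$ on $\mathcal V$. Also $\langle(\mathcal C+\rho)v,v\rangle\le2$ on $\mathcal V$. Symmetrization, contraction and Cauchy–Schwarz therefore give
$$\mathbb E\sup_{v\in\mathcal V}\Big\{\mathbb E\chi(\langle\Delta_1,v\rangle)-\frac1{T'}\sum_t\chi(\langle\Delta_t,v\rangle)\Big\}\le2\Big(\frac2{T'}\sum_j\frac{\lambda_j}{\lambda_j+\rho}\Big)^{1/2}.$$
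By (S.1), this is at most $c_2/4$ when $c_1$ is small. By the bounded differences inequality, with probability at least $1-e^{-cT}$ we have $T'^{-1}\sum_t\langle\Delta_t,v\rangle^2\ge c_2^2/4$ on $\mathcal V$. By homogeneity, on that event
$$\frac1{T'}\sum_t\langle\Delta_t,v\rangle^2+\rho\|v\|^2\ge c\langle\mathcal Cv,v\rangle\quad\text{for all }v.$$

By Markov's inequality, this holds for at least half of the counties on an event $\mathcal E$ of probability at least $1-2e^{-cT}$. No independence between counties is used. If $\Delta_t$ is formed from $x_i$ and $x_{i'}$, then $\langle\Delta_t,v\rangle^2\le\langle x_i-\bar x,v\rangle^2+\langle x_{i'}-\bar x,v\rangle^2$. Averaging over counties gives
$$\widehat{\mathcal C}+\rho\succeq c(\mathcal C+\rho)\quad\text{on }\mathcal E. \tag{S.2}$$

*Step 2: the eigenvector equation.* Let $e=(\widehat{\mathcal C}-\mathcal C)\psi_k$. Then $\widehat P_De=(\widehat{\mathcal C}-\lambda_k)\widehat P_D\psi_k$. Using $\rho\le\lambda_k/2$ and then (S.2), on $\mathcal E$ we have
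$$\|\widehat P_D\psi_k\|^2\le\frac4{\lambda_k^2}\|\widehat P_De\|^2\le\frac{8\rho}{\lambda_k^2}\langle(\widehat{\mathcal C}+\rho)^{-1}e,e\rangle\lesssim\frac\rho{\lambda_k^2}\sum_j\frac{\langle e,\psi_j\rangle^2}{\lambda_j+\rho}.$$
With $\bar\eta_j=n^{-1}\sum_i\eta_{ij}$,
$$\langle e,\psi_j\rangle=(\lambda_j\lambda_k)^{1/2}\Big\{\frac1n\sum_i\eta_{ij}\eta_{ik}-I(j=k)-\bar\eta_j\bar\eta_k\Big\}.$$
By Jensen's inequality and Assumption 2, the yearly averages of $\eta_{ij}\eta_{ik}$ have bounded variance, and those of $\eta_{ij}$ have bounded fourth moment. Since the years are independent, $\mathbb E\langle e,\psi_j\rangle^2\lesssim\lambda_j\lambda_k/T$. Thus (S.1) gives
$$\mathbb E\|\widehat P_D\psi_k\|^2\lesssim\frac{\rho D}{\lambda_kT}+e^{-cT}\lesssim s^\alpha(D^{1-\alpha}T^{-1}+T^{-\alpha}).\qquad\square$$

## B Theory for PLFAM

We first state four lemmas, which are proved in Section B.4. Write $g_0=\sum_kf_{0k}(\zeta_k)\in\mathbb R^n$ and
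$$b(D)=s^{2\alpha}\big(D^{1-2\alpha}S^{-1}+D^{-\alpha}S^{-\alpha}\big)+D^{-4}.$$

**Lemma 1.** *Conditionally on the curves and covariates,*
$$\mathbb E\|\widehat m-m_0\|_n^2\le2\inf_g\{\|g-g_0\|_n^2+4\sigma^2L(g)/n\}+\sigma^2(p+1)/n.$$

**Lemma 2.** *Let $k\le s$, $D\ge K_1s$, and let $f\in\bar{\mathbb F}$ have $\|f\|\le1$. There is an atom $g$, depending on the curves and their law, such that*
$$\mathbb E\|g-f(\zeta_k)\|_n^2\lesssim b(D),\qquad\mathbb EL(g)\lesssim D+s\log n.$$

The next lemma is a van Trees inequality on the orthogonal group. Inequalities of this kind were developed for principal components by Wahl (2022). For $j<l$, let $L_{jl}$ be the matrix with $1$ in position $(j,l)$, $-1$ in position $(l,j)$ and zeros elsewhere. Let $\partial_{jl}$ denote the derivative at $t=0$ along $t\mapsto\exp(tL_{jl})W$. If $\|W\|_{\rm op}\le1$, then every matrix $H$ of the same size satisfies
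$$\sum_{j<l}\langle H,L_{jl}W\rangle^2=\sum_{j<l}\{(HW^\top)_{jl}-(HW^\top)_{lj}\}^2\le2\|H\|_F^2. \tag{S.3}$$

**Lemma 3.** *Let $W$ be a random matrix with $\nu\ge2$ rows and $\|W\|_{\rm op}\le1$, whose law is invariant under left multiplication by orthogonal matrices. Let $Y$ have a positive conditional density $\pi(y\mid W)$ that is continuously differentiable in $W$. Put $\mathcal I=\sum_{j<l}\mathbb E\{\partial_{jl}\log\pi(Y\mid W)\}^2$. Then*
$$\mathbb E\|\mathbb E(W\mid Y)\|_F^2\le2\mathcal I/(\nu-1)^2.$$

**Lemma 4.** *Let $g$ be a random variable with $|g|\le1$, and let $\mathcal G$ be a $\sigma$-field. Let $y=g+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $(g,\mathcal G)$. Every estimator $\widehat g$ based on $(\mathcal G,y)$ satisfies $\mathbb E(\widehat g-g)^2\gtrsim\mathbb E\operatorname{var}(g\mid\mathcal G)$.*

### B.1 Proof of Theorem 1

Approximation errors of different components need not be orthogonal in a dependent sample. We gain the required factor $1/s$ by applying Maurey's sampling argument at several scales, as in Ball and Pajor (1990).

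Write $f_{0k}=\beta_kf_k$ with $\beta_k\ge0$, $\sum_k\beta_k\le1$ and $\|f_k\|\le1$. Fix $D\ge K_1s$, and let $g_{kl}$ be the atom of Lemma 2 for $f_k$ and $2^lD$. Put $\kappa=\min(\alpha,4)>1$, so that $b(2^lD)\le2^{-\kappa l}b(D)$. With $l_1=\lceil\log_2s\rceil$,
$$g_0=\sum_k\beta_kg_{k0}+\sum_{l=1}^{l_1}\sum_k\beta_k(g_{kl}-g_{k,l-1})+\sum_k\beta_k\{f_k(\zeta_k)-g_{kl_1}\}.$$
Keep the first sum. Discard the last, whose mean squared norm is $\lesssim b(D)/s$ by convexity.

Replace level $l$ of the middle sum by the average of $m_l=\lceil s2^{-l(1+\kappa)/2}\rceil$ independent draws. Each draw equals $g_{kl}-g_{k,l-1}$ with probability $\beta_k$, and zero with the remaining probability. Given the curves, the sampling errors are centered and independent across levels. Their total mean squared norm is
$$\lesssim\sum_l\frac{2^{-\kappa l}b(D)}{m_l}\le\frac{b(D)}s\sum_l2^{-l(\kappa-1)/2}\lesssim\frac{b(D)}s.$$
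The expected total length of the atoms used is
$$\lesssim\Big(s+\sum_{l\le l_1}m_l2^l\Big)(D+s\log n)\lesssim s(D+s\log n).$$

There are $O(s)$ atoms, each bounded by one. Rounding their weights to multiples of $1/n$ adds $O(s^2/n^2)$ to the squared error and $O(s\log n)$ to the length. Lemma 1 now gives
$$\mathbb E\|\widehat m-m_0\|_n^2\lesssim\frac{b(D)}s+\frac{sD+s^2\log n+p}n.$$
Take $D=\max(K_1s,D_0,D_1,D_2)$. Each of the three terms of $b(D)$ is then at most $s^2D/n$. $\square$

### B.2 Proof of Theorem 2

Take $\mu=0$, $\theta_0=0$, $\lambda_k=k^{-\alpha}$, and covariates independent of everything else. Fix an orthonormal basis $(e_k)$ and put $\Lambda=\sum_k\lambda_ke_k\otimes e_k$. We bound Bayes risks from below. The small constant $c_0$ is chosen last.

*Step 1: the term $D_0$.* We may assume $M=\lfloor D_0\rfloor\ge1$, since otherwise $sD_0/n\le s^2/n$. Let the curves be i.i.d. $N(0,\Lambda)$, and let
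$$f_{0k}(\zeta)=c_0n^{-1/2}\sum_{j=1}^M\tau_{kj}\sqrt2\cos(2\pi j\zeta)$$
with independent uniform signs $\tau_{kj}$. Then $\|f_{0k}\|\le4\pi^2c_0/s\le1/s$.

Changing one sign gives Kullback–Leibler divergence $2c_0^2/\sigma^2$, so each sign has expected posterior variance at least $c$. Apply Lemma 4 to $m_{0i}$, with $\mathcal G$ generated by all data except $y_i$. The posterior given $\mathcal G$ does not involve $x_i$. Since the cosines in $\zeta_{i1},\dots,\zeta_{is}$ are orthonormal, $\mathcal R\gtrsim sM/n\gtrsim sD_0/n$.

*Step 2: priors on the eigenfunctions.* Put $D_*=\max(D_1,D_2)$ and $K_2=\lceil2^{\alpha+5}\rceil$. We may assume $D_*\ge8K_2s$, since otherwise $sD_*/n\lesssim s^2/n$. Because $(D_1/S)^{2\alpha}=(D_2/S)^{\alpha+1}$, either $D_2\le D_1\le S$ or $S\le D_1\le D_2$. We distinguish two cases.

* **Case A:** $D_*<4K_2S$. Then $S=T$. Set $m=\lfloor\min(D_1,T)\rfloor$, $M=2m$ and $\delta^2=c_0m/T$. We have $m\ge2s$ and $m\asymp D_1\asymp D_*$.
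* **Case B:** $D_*\ge4K_2S$. Then $D_*=D_2$. Set $m=K_2S$, $M=\lfloor D_2\rfloor\ge4m$ and $\delta^2=c_0$.

Let $\vartheta=\delta(s/m)^{\alpha/2}$. In both cases the definitions of $D_1$ and $D_2$ give
$$M\asymp D_*,\qquad\omega^2:=\vartheta^2(s/M)^\alpha\asymp c_0s^2M/n, \tag{S.4}$$
with constants that do not depend on $c_0$.

Let $V=\operatorname{span}(e_{m+1},\dots,e_M)$ and $V_0=\operatorname{span}(e_{m+1},\dots,e_{2m})$. Let $\mathcal K=\{k:s/2<k\le s\}$ and $s'=|\mathcal K|$, and let $E$ have columns $e_k$, $k\in\mathcal K$. For an orthonormal frame $W=(w_k)_{k\in\mathcal K}$ in $V_0$, define
$$Q_W=I+\sin\vartheta\,(WE^\top-EW^\top)+(\cos\vartheta-1)(EE^\top+WW^\top).$$
This rotates each plane $(e_k,w_k)$ through the angle $\vartheta$. The eigenvalues of $\Lambda$ are of order $s^{-\alpha}$ on the columns of $E$ and of order $m^{-\alpha}$ on $V_0$. Hence
$$\|\Lambda^{-1/2}(Q_W-I)\Lambda^{1/2}\|_{\rm op}\lesssim\delta,\qquad\|\Lambda^{-1/2}\dot Q_W\Lambda^{1/2}\|_F\lesssim\delta\|\dot W\|_F, \tag{S.5}$$
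where the dot denotes differentiation along a path of frames. For small $c_0$, it follows that $\Lambda/2\preceq Q_W\Lambda Q_W^\top\preceq2\Lambda$.

In Case A, draw $W$ uniformly and set $\mathcal C=Q_W\Lambda Q_W^\top$. In Case B, fix a frame $W_0$ in $V_0$ and draw a Haar orthogonal map $O$ of $V$, extended by the identity. Then set $W=OW_0$ and $\mathcal C=OQ_{W_0}\Lambda Q_{W_0}^\top O^\top$. In both cases $\mathcal C$ has eigenvalues $k^{-\alpha}$, and
$$\psi_k=\cos\vartheta\,e_k+\sin\vartheta\,w_k,\qquad k\in\mathcal K.$$

Let $P_V$ be the projection onto $V$ and put
$$\Gamma=\tfrac14\Big(\sum_{k\le s}\lambda_ke_k\otimes e_k+\lambda_MP_V\Big).$$
Then $\Gamma\preceq\Lambda/4$ and $\Gamma$ commutes with $O$, so $\mathcal C-\Gamma$ is positive. Given the draw from the prior, generate
$$x_i=A_{t(i)}+B_i,\qquad A_t\sim N(0,\mathcal C-\Gamma),\quad B_i\sim N(0,\Gamma),$$
with all $A_t$ and $B_i$ independent. Set $f_{0k}(\zeta)=(\zeta-1/2)/s$ for $k\in\mathcal K$ and $f_{0k}=0$ otherwise. These models belong to $\mathcal P$.

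We reveal $A=(A_t)$ and $B=(B_i)$ to the estimator. Coordinates beyond the $M$th are independent of everything else and may be dropped. Given $A$ and $B$, the regression value is a function $m_i(W)$ of the frame alone.

*Step 3: the frame cannot be learned.* We show that, for small $c_0$,
$$\mathbb E\|\mathbb E(W\mid A,B,y)\|_F^2\le s'/2. \tag{S.6}$$
Consider rotations of a subspace of $V$ with projection $P$. The gradient of $m_i$ with respect to $PW$ has columns $s^{-1}\Phi'(\eta_{ik})\lambda_k^{-1/2}\sin\vartheta\,Px_i$. Suppose that $\mathbb E\|Px_i\|^2\lesssim M^{1-\alpha}$. By (S.3) and (S.4), the information in $y$ given $(A,B)$ then satisfies
$$\mathcal I_y\lesssim ns^{\alpha-1}\vartheta^2M^{1-\alpha}=n\omega^2M/s\lesssim c_0sM^2. \tag{S.7}$$

In Case A take $P=P_V$. The condition for (S.7) holds because $\mathcal C\preceq2\Lambda$. Put $\Sigma=\mathcal C-\Gamma\succeq\Lambda/4$. By (S.5), the information in $A$ is
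$$\frac T2\sum_{j<l}\mathbb E\|\Sigma^{-1/2}(\partial_{jl}\mathcal C)\Sigma^{-1/2}\|_F^2\lesssim T\delta^2\sum_{j<l}\mathbb E\|L_{jl}W\|_F^2=T\delta^2(m-1)s'\le c_0sm^2.$$
The two informations add. Lemma 3, applied given $B$ with $Y=(A,y)$, bounds the left side of (S.6) by a constant times $c_0s$.

In Case B, let $P_A$ project onto the span of $P_VA_1,\dots,P_VA_T$, and put $P=P_V-P_A$. The rank of $P$ is at least $M-m-T\ge M/2$. Relative to Haar measure, the posterior density of $O$ given $A$ is proportional to a function of $(O^\top A_t)_{t\le T}$. It is therefore invariant under left multiplication by orthogonal maps of the range of $P$, since these fix every $A_t$. Consequently the law of $PW$ given $(A,B,P_AW)$ is invariant under those maps.

Moreover $Px_i=PB_i$, so $\mathbb E\|Px_i\|^2\le M\lambda_M$ and (S.7) applies. Jensen's inequality and Lemma 3 give
$$\mathbb E\|\mathbb E(W\mid A,B,y)\|_F^2\le\mathbb E\|P_AW\|_F^2+O(c_0s).$$

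To bound the first term we may take $O=I$, so that $w_k\in V_0$. Projection onto $V_0$ fixes $w_k$ and contracts distances. Hence $\|P_Aw_k\|$ is at most the norm of the projection of $w_k$ onto the span of the $P_{V_0}A_t$. These vectors are the columns of $\Sigma_0^{1/2}G$, where $G$ is an $m\times T$ standard Gaussian matrix and $\Sigma_0$ has condition number at most $2^{\alpha+3}$. If $P_G$ projects onto the columns of $G$, then
$$\|P_Aw_k\|^2\le\sup_{a\ne0}\frac{\langle\Sigma_0^{1/2}w_k,Ga\rangle^2}{\|\Sigma_0^{1/2}Ga\|^2}\le\frac{\|P_G\Sigma_0^{1/2}w_k\|^2}{\lambda_{\min}(\Sigma_0)}.$$
Since $\mathbb EP_G=(T/m)I$, the mean is at most $2^{\alpha+3}T/m\le1/4$. This proves (S.6) in both cases, and we now fix $c_0$.

*Step 4: from the frame to the fitted values.* Fix $i$, and let $\mathcal G$ be generated by $A$, $B$ and all responses except $y_i$. Let $\widetilde W$ be a conditionally independent copy of $W$ given $\mathcal G$. By Lemma 4, every estimator satisfies
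$$\mathbb E(\widehat m_i-m_{0i})^2\gtrsim\mathbb E\{m_i(W)-m_i(\widetilde W)\}^2. \tag{S.8}$$
The posterior given $\mathcal G$ does not involve $B_i$, so $B_i$ is independent of $(A,W,\widetilde W)$. By (S.6),
$$\mathbb E\|W-\widetilde W\|_F^2=2s'-2\mathbb E\|\mathbb E(W\mid\mathcal G)\|_F^2\ge s'.$$
As $\|w_k-\widetilde w_k\|^2\le4$, the average over $k\in\mathcal K$ of $\mathbb P(\|w_k-\widetilde w_k\|^2\ge1/2)$ is at least $1/8$.

Write the standardized scores of $x_i$ under the two frames as $a_k+\tau G_k$ and $\widetilde a_k+\tau G_k$. Here $\tau=(\cos\vartheta)/2\in[1/4,1/2]$ and $G_k=2\lambda_k^{-1/2}\langle B_i,e_k\rangle$. The $G_k$ are independent standard normal variables, independent of all the $a_k$ and $\widetilde a_k$.

Given $(A,W,\widetilde W)$, the difference $a_k-\widetilde a_k$ is normal with variance of order $\omega^2\|w_k-\widetilde w_k\|^2$. Also $\mathbb Ea_k^2=\mathbb E\widetilde a_k^2\le1$. Therefore the event
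$$|a_k-\widetilde a_k|\ge c\,\omega,\qquad\max(|a_k|,|\widetilde a_k|)\le8$$
has probability at least $1/16-2/64=1/32$ on average over $k$.

For $|a|,|\widetilde a|\le8$,
$$\operatorname{var}\{\Phi(a+\tau G_k)-\Phi(\widetilde a+\tau G_k)\}\ge c(a-\widetilde a)^2.$$
Indeed, the difference quotient $\int_0^1\Phi'\{\widetilde a+t(a-\widetilde a)+\tau G_k\}\,dt$ is positive and tends to zero as $G_k\to\infty$. Its variance is thus a positive continuous function of $(a,\widetilde a,\tau)$ on a compact set.

Condition on all $a_k$ and $\widetilde a_k$, and add the variances of the independent summands. The right side of (S.8) is then $\gtrsim s^{-2}s'\omega^2$. By (S.4) this is of order $sD_*/n$. Averaging over $i$ completes the proof. $\square$

### B.3 Proof of Theorem 3

For (a) and (b) we use Le Cam's two-point bound. If two laws have bounded Kullback–Leibler divergence and their parameters are at distance $2\Delta$, any estimator errs by at least $\Delta$ with probability at least $c$ under one of them.

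Let $G$ be standard normal, and let $F\ne0$ be smooth, odd and compactly supported. Put
$$f^{(a)}(\zeta)=F\{\Phi^{-1}(\zeta)+a\}-\mathbb EF(G+a),$$
and scale $F$ so that $\|f^{(a)}\|\le1$ for $0\le a\le1$.

(a) Let $X\sim N(ae_1,\Lambda)$ and $f_{01}=f^{(a)}$, with intercept $\mathbb EF(G+a)$. The regression function is $F(\langle x,e_1\rangle)$ for every $a$. Thus the divergence between $a=0$ and $a=T^{-1/2}$ comes from the $T$ curves alone and equals $1/2$. On the other hand,
$$\int_0^1(f^{(a)}-f^{(0)})^2=\operatorname{var}\{F(G+a)-F(G)\}\ge ca^2.$$
The last inequality holds because the difference quotient is nonzero and compactly supported, so its variance is positive and continuous for $0\le a\le1$.

(b) Let $\vartheta=c_0T^{-1/2}$ with $c_0$ small, and put
$$\psi=\cos\vartheta\,e_1+\sin\vartheta\,e_2,\qquad z=\vartheta^{-1}\{F(\langle x,e_1\rangle)-F(\langle x,\psi\rangle)\}.$$
Both models have $\mu=0$, intercept zero and $f_{01}=f^{(0)}$. The first has covariance $\Lambda$ and $\gamma_0=0$. In the second, $\Lambda$ is rotated in the plane $(e_1,e_2)$ so that $\psi_1=\psi$, and $\gamma_0=\vartheta$. Both have regression function $F(\langle x,e_1\rangle)$, so their divergence is $\lesssim T\vartheta^2=c_0^2$.

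Under either model $|z|\lesssim|\eta_1|+|\eta_2|$, and $z\to-\lambda_2^{1/2}F'(\eta_1)\eta_2$ in mean square as $\vartheta\to0$. This gives the first two conditions on $z$. Finally,
$$\mathbb E(z\mid\eta_1=u)=\pm\vartheta^{-1}\{F(u)-\mathbb EF(u\cos\vartheta+\lambda_2^{1/2}G\sin\vartheta)\}=:H(u).$$
For fixed small $\vartheta$, both $H'$ and $H''$ are $O(e^{-u^2})$. Hence
$$\int_0^1\{(H\circ\Phi^{-1})''\}^2=\int\frac{\{H''(u)+uH'(u)\}^2}{\Phi'(u)^3}\,du<\infty.$$

(c) Identify vectors with their $T$ yearly values. Write $\eta_1=v+\delta r$, where $v$ is the projection of $\eta_1$ onto $\operatorname{span}(\widehat\eta_0,\widehat\eta_1)$, $\delta\ge0$ and $\|r\|_n=1$. The two coefficients of $v$, and $\delta$, are functions of $(\bar x,\widehat{\mathcal C})$. Moreover $\delta^2\ge\widehat\lambda_2\langle\psi_1,\widehat\psi_2\rangle^2$.

For i.i.d. Gaussian curves with simple eigenvalues, the sample eigenpairs are consistent up to sign, and $T^{1/2}\langle\psi_1,\widehat\psi_2\rangle$ has a nondegenerate normal limit (Dauxois et al., 1982). So $\delta\to0$ and $T\delta^2$ is bounded away from zero, both in probability. The coefficients of $v$ tend in absolute value to $0$ and $1$.

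Orthogonal maps of $\mathbb R^T$ that fix the constant vector preserve the law of the sample and leave $(\bar x,\widehat{\mathcal C})$ unchanged. Given $(\bar x,\widehat{\mathcal C},\widehat\eta_1)$, the vector $r$ is therefore uniform on the unit sphere orthogonal to $\widehat\eta_0$ and $\widehat\eta_1$. We can thus construct a standard Gaussian vector $(G_t)$, independent of $(\bar x,\widehat{\mathcal C},\widehat\eta_1)$, with $\sum_t|r_t-G_t|=o_p(T)$.

Sort the years by $\widehat\eta_1$ and form disjoint pairs $(t,t')$ of neighbors. The absolute differences of the fitted values within pairs sum to at most the Lipschitz constant of $\widehat h$, which is $o_p(T\delta)$. The sum of the absolute errors is therefore at least
$$\sum_{(t,t')}|\Phi(v_t+\delta G_t)-\Phi(v_{t'}+\delta G_{t'})|-o_p(T\delta).$$
At most $T/4$ entries of $\widehat\eta_1$ exceed $2$ in absolute value. So, with probability tending to one, at least $T/8$ pairs have $|v_t|,|v_{t'}|\le3$. Their summands are conditionally independent, and each exceeds $c\delta$ with conditional probability at least $1/2$. The mean absolute error is then at least $c\delta$ with probability tending to one, which proves (c). $\square$

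### B.4 Proofs of Lemmas

**Proof of Lemma 1.** Let $\Pi$ project onto the orthogonal complement of the columns of $\mathbf U$, and put $\Delta_g=\Pi(g-g_0)$. Then $\widehat m-m_0=\Delta_{\widehat g}+(I-\Pi)\varepsilon$. The two terms are orthogonal, and the second has mean squared norm at most $\sigma^2(p+1)/n$.

For any candidate $g$, minimality in (2) gives
$$\tfrac12\|\Delta_{\widehat g}\|_n^2\le\|\Delta_g\|_n^2+4\sigma^2L(g)/n-2\langle\varepsilon,\Delta_g\rangle_n+Z,$$
where
$$Z=\sup_{g'}\big\{2\langle\varepsilon,\Delta_{g'}\rangle_n-\tfrac12\|\Delta_{g'}\|_n^2-4\sigma^2L(g')/n\big\}.$$
The Gaussian moment generating function gives $\mathbb Ee^{nZ/(4\sigma^2)}\le\sum_{g'}e^{-L(g')}\le1$. Hence $\mathbb EZ\le0$, and taking expectations proves the lemma. $\square$

**Proof of Lemma 2.** Expand $\eta_k=\sum_{j\ge0}c_j\widehat\eta_j$, where $c_j=(\widehat\lambda_j/\lambda_k)^{1/2}\langle\psi_k,\widehat\psi_j\rangle$ for $j\ge1$. Then $\mathbb E\sum_jc_j^2=1$, and Proposition 1 gives
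$$\mathbb E\sum_{j>\widehat d(D')}c_j^2\lesssim b(D')\qquad\text{for all }D'\ge K_1s. \tag{S.9}$$

Take $j_0=\widehat d(D)$ and $q=\lceil\{D/b(D)\}^{1/2}\rceil$. Since $D^{-4}\le b(D)\le3$, we have $q^2\lesssim D/b(D)\le D^5$. Let $a_j$ be $qc_j$ rounded toward zero. Choose $h_\iota$ uniformly within $D^{-2}$ of $f$, with $\log\iota\lesssim D$. Because $f\circ\Phi$ is Lipschitz, the resulting atom satisfies
$$\mathbb E\|g-f(\zeta_k)\|_n^2\lesssim D^{-4}+q^{-2}\mathbb E(j_0+1)+\mathbb E\sum_{j>j_0}c_j^2\lesssim b(D).$$

Its expected length is $\lesssim D+\mathbb E\sum_{j\le j_0}\log(1+a_j^2)$. By concavity, for any index set $\mathcal J$ and any $x>0$,
$$\sum_{j\in\mathcal J}\log(1+a_j^2)\le|\mathcal J|\log(1+x)+x^{-1}\sum_{j\in\mathcal J}a_j^2. \tag{S.10}$$

Choose $l_0$ with $K_1s\le2^{-l_0}D<2K_1s$. For $0\le l<l_0$, consider the block $\widehat d(2^{-l-1}D)<j\le\widehat d(2^{-l}D)$. Its expected size is $\lesssim2^{-l}D$. By (S.9), its expected sum of $a_j^2$ is
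$$\lesssim q^2b(2^{-l-1}D)\lesssim2^{(2\alpha+4)l}D.$$
Taking $x=2^{(2\alpha+5)l}$ in (S.10) bounds its expected contribution by a constant times $(l+1)2^{-l}D$. These bounds sum to $O(D)$.

The remaining block $0\le j\le\widehat d(2^{-l_0}D)$ has expected size $\lesssim s$, and its expected sum of $a_j^2$ is at most $q^2\lesssim D^5$. With $x=D^5$, its expected contribution is $\lesssim s\log(2D)\lesssim D+s\log n$. $\square$

**Proof of Lemma 3.** We may assume $\mathcal I<\infty$. Put $H(y)=\mathbb E(W\mid Y=y)$. By invariance, for each $y$ the function $\partial_{jl}\{\langle H(y),L_{jl}W\rangle\pi(y\mid W)\}$ has mean zero under the law of $W$. Integrate over $y$, sum over $j<l$, and use $\sum_{j<l}L_{jl}^2=-(\nu-1)I$. Since $\mathbb E\langle H,W\rangle=\mathbb E\|H\|_F^2$, this gives
$$(\nu-1)\mathbb E\|H\|_F^2=\sum_{j<l}\mathbb E\{\langle H,L_{jl}W\rangle\,\partial_{jl}\log\pi\}\le(2\,\mathcal I\,\mathbb E\|H\|_F^2)^{1/2}.$$
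The inequality follows from Cauchy–Schwarz and (S.3). $\square$

**Proof of Lemma 4.** Given $(g,\mathcal G)$, the density of $y$ is at least $c$ on $[0,1]$. Hence
$$\mathbb E(\widehat g-g)^2\ge c\int_0^1\mathbb E\{\widehat g(\mathcal G,u)-g\}^2du\ge c\,\mathbb E\operatorname{var}(g\mid\mathcal G).\qquad\square$$
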